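\documentclass[12pt,leqno]{amsart}

\usepackage{enumerate}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[2]{\left\Vert #1 \right\Vert_{#2}}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\expect}{\mathbf E}
\newcommand{\scalar}[2]{\left\langle #1,#2\right\rangle_\pi}

\begin{document}

\title[A short proof of error bounds for MCMC]
{A short proof of Rudolf's error bounds for Markov chain Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, elementary proof of Rudolf's $\ell_2$-, $\ell_4$- and
$\ell_\infty$-bounds for the mean square error of reversible Markov chain
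Monte Carlo with a burn-in, and of the formula for the asymptotic error.
The correlations are summed before they are estimated. The sums solve a
Poisson equation, and all assertions follow from this equation and the
spectral gap. No interpolation theorem is needed, and the resulting bounds
are somewhat sharper than the original ones.
\end{abstract}

\maketitle

\section{Introduction}

Let $D$ be a finite set carrying a probability distribution $\pi$, and let
$f\colon D\to\R$. When $\pi$ can be sampled only through a Markov chain
$X_1,X_2,\dots$, one discards $n_0\geq0$ states as a burn-in and approximates
\[
S(f)=\sum_{x\in D}f(x)\pi(x)
\qquad\text{by}\qquad
S_{n,n_0}(f)=\frac1n\sum_{j=1}^n f(X_{n_0+j}).
\]
If $\nu$ is the distribution of $X_1$, the error of this approximation is
\[
e_\nu(S_{n,n_0},f)=\left(\expect_\nu\abs{S_{n,n_0}(f)-S(f)}^2\right)^{1/2}.
\]

Suppose that the transition matrix $P$ is ergodic and reversible with respect
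to $\pi$. Among its eigenvalues other than $1$, let $\beta_1$ be the largest
one and $\beta$ the largest modulus. The main theorem of Rudolf
\cite[Section~3.3]{rudolf10} identifies the limit of
$n\cdot e_\nu(S_{n,n_0},f)^2$ and bounds the error in terms of $\norm{f}{2}$,
$\norm{f}{4}$ or $\norm{f}{\infty}$. In these bounds $\nu$ affects only a term
of order $\beta^{n_0}/n^2$.

Rudolf's proof has three technical parts. The stationary error is computed in
closed form, and a monotonicity lemma locates the worst eigenvalue. The decay
of $P^k$ on $\ell_4$ is derived from the Riesz--Thorin theorem. Finally the
correlations are estimated one at a time, for each of the three norms, and the
resulting double series are bounded. The memoir \cite{rudolf12} follows the
same plan, and we know of no other proof of the full statement. Can these
three parts be avoided?

They can, if one first adds up the correlations of each sample with all later
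samples. The error then becomes a single sum, whose terms are controlled by one
telescoping identity. For example, if $\norm{f}{4}\leq1$, we obtain
\[
e_\nu(S_{n,n_0},f)^2\leq\frac{2}{n(1-\beta_1)}
+\frac{20\norm{\frac\nu\pi-1}{2}\beta^{n_0}}{n^2(1-\beta)(1-\beta_1)}.
\]
Section~\ref{prel} fixes the notation and proves one inequality for the
$\ell_4$-norm. Section~\ref{err_sec} proves Theorem~\ref{main_thm}, which
contains Rudolf's theorem with its original constants, and compares the
argument with earlier work. Section~\ref{burn_sec} records the consequence for
the burn-in. Apart from the Markov property, we use only the diagonalization of
$P$ and the inequalities of Jensen and H\"older.

\section{Preliminaries}\label{prel}

Assume $\abs{D}\geq2$. For $h,w\in\R^D$ and $1\leq p<\infty$ write
\[
Ph(x)=\sum_{y\in D}P(x,y)h(y),\qquad
\scalar{h}{w}=S(hw),\qquad
\norm{h}{p}=S(\abs{h}^p)^{1/p},
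\]
and let $\norm{h}{\infty}=\max_{x\in D}\abs{h(x)}$. These norms are
nondecreasing in $p$. Jensen's inequality $(Ph)^4\leq P(h^4)$ and the
stationarity of $\pi$ give $\norm{Ph}{4}\leq\norm{h}{4}$. We use the convention
$0^0=1$.

\subsection{Reversibility and the spectrum}
Throughout, $P$ is irreducible and aperiodic, and
$\pi(x)P(x,y)=\pi(y)P(y,x)$ for all $x,y\in D$. Then $\pi>0$, the operator $P$
is self-adjoint, and there is an orthonormal basis
$u_0=1,u_1,\dots,u_{\abs{D}-1}$ with $Pu_k=\beta_ku_k$ and
\[
1=\beta_0>\beta_1\geq\dots\geq\beta_{\abs{D}-1}>-1,
\]
see \cite[Section~12.1]{peres}. Thus $\beta=\max_{k\geq1}\abs{\beta_k}<1$.
Expanding $h$ in this basis gives the Poincar\'e inequality
\begin{equation}\label{poincare}
(1-\beta_1)\left(\norm{h}{2}^2-S(h)^2\right)\leq\scalar{h}{h-Ph}.
\end{equation}

\subsection{Convergence to stationarity}
Put $d=\frac\nu\pi-1$. Since $S(d)=0$, we have
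$\norm{P^id}{2}\leq\beta^i\norm{d}{2}$ for $i\geq0$. Moreover
\[
\expect_\nu\,h(X_{i+1})=\scalar{1+d}{P^ih}=S(h)+\scalar{P^id}{h},
\]
so the Cauchy--Schwarz inequality yields
\begin{equation}\label{conv}
\abs{\expect_\nu\,h(X_{i+1})-S(h)}\leq\beta^i\norm{d}{2}\norm{h}{2}.
\end{equation}
We also note that
\begin{equation}\label{chi}
\norm{d}{2}^2=\scalar{d}{1+d}=\sum_{x\in D}d(x)\nu(x)\leq\norm{d}{\infty}.
\end{equation}

\subsection{An inequality for the fourth moment}
The Poincar\'e inequality, applied to a square, controls the $\ell_4$-norm.

\begin{lemma}\label{l4_lem}
Every $w\in\R^D$ satisfies
\[
\norm{w}{4}\leq\norm{w}{2}+\frac{2}{1-\beta_1}\norm{w-Pw}{4}.
\]
\end{lemma}

\begin{proof}
Let $w\neq0$. Averaging $w(x)^2-w(y)^2\leq2w(x)(w(x)-w(y))$ with the weights
$P(x,y)$ gives $w^2-P(w^2)\leq2w(w-Pw)$. Hence, by \eqref{poincare} with
$h=w^2\geq0$ and by H\"older's inequality,
\[
(1-\beta_1)\left(\norm{w}{4}^4-\norm{w}{2}^4\right)
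\leq2\scalar{w^3}{w-Pw}\leq2\norm{w}{4}^3\norm{w-Pw}{4}.
\]
Now use $\norm{w}{2}^4\leq\norm{w}{2}\norm{w}{4}^3$ and divide by
$(1-\beta_1)\norm{w}{4}^3$.
\end{proof}

\begin{remark}
Inequalities of this kind are known. The idea of applying the Poincar\'e
inequality to $w^2$ is taken from Cattiaux, Guillin and Roberto
\cite[Section~2]{cgr}, who use it for diffusions. The pointwise step above is
the usual positivity of the carr\'e du champ. For $S(w)=0$, the $L^p$
Poincar\'e inequality of Heilman, Mossel and Oleszkiewicz
\cite[Theorem~1.18]{hmo} gives a sharper bound, by a longer argument.
\end{remark}

\section{Error bounds}\label{err_sec}

Fix $f\in\R^D$, and let $a_k=\scalar{f}{u_k}$ and $g=f-S(f)$. Then
$\norm{g}{2}\leq\norm{f}{2}$, and $\norm{g}{p}\leq2\norm{f}{p}$ for every $p$.
Define
\[
w_m=g+2\sum_{i=1}^{m-1}P^ig,\qquad m\geq1.
\]
Expand the square of $\sum_{j=1}^n g(X_{n_0+j})$ and group the products by
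their earlier time. By the Markov property,
$\expect_\nu\,g(X_t)g(X_{t+i})=\expect_\nu\,(gP^ig)(X_t)$. Therefore
\begin{equation}\label{single_sum}
n^2\,e_\nu(S_{n,n_0},f)^2=\sum_{j=1}^n\expect_\nu\,(g\,w_{n+1-j})(X_{n_0+j}).
\end{equation}
The next lemma contains all we need to know about $w_m$.

\begin{lemma}\label{w_lem}
For every $m\geq1$,
\[
\norm{w_m}{2}\leq\frac{2\norm{f}{2}}{1-\beta_1}
\qquad\text{and}\qquad
\norm{w_m}{4}\leq\frac{10\norm{f}{4}}{1-\beta_1}.
\]
Furthermore,
\[
\lim_{m\to\infty}\scalar{g}{w_m}
=\sigma^2:=\sum_{k=1}^{\abs{D}-1}a_k^2\,\frac{1+\beta_k}{1-\beta_k}.
\]
\end{lemma}

\begin{proof}
By telescoping, $w_m$ solves the Poisson equation
\begin{equation}\label{poisson}
w_m-Pw_m=g+Pg-2P^mg=f+Pf-2P^mf.
\end{equation}
Since $S(w_m)=0$, this means that
\[
w_m=\sum_{k=1}^{\abs{D}-1}\frac{1+\beta_k-2\beta_k^m}{1-\beta_k}\,a_ku_k.
\]
The limit follows because $\beta_k^m\to0$. Each numerator has modulus at most
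$2$: for $\beta_k\geq0$ it is a difference of two numbers in $[0,2]$, and for
$\beta_k<0$ its modulus is at most $(1-\abs{\beta_k})+2\abs{\beta_k}$. Each
denominator is at least $1-\beta_1$. This proves the $\ell_2$-bound.

The right side of \eqref{poisson} has $\ell_4$-norm at most $4\norm{f}{4}$, so
Lemma~\ref{l4_lem} gives
$(1-\beta_1)\norm{w_m}{4}\leq2\norm{f}{2}+8\norm{f}{4}\leq10\norm{f}{4}$.
\end{proof}

\subsection{Starting from the stationary distribution}
For $\nu=\pi$ the sum \eqref{single_sum} does not depend on $n_0$. With
$S_n=S_{n,0}$, the Cauchy--Schwarz inequality and Lemma~\ref{w_lem} give
\begin{equation}\label{stat}
n\cdot e_\pi(S_n,f)^2=\frac1n\sum_{m=1}^n\scalar{g}{w_m}
\leq\frac{2\norm{f}{2}^2}{1-\beta_1}.
\end{equation}

\subsection{Starting from an arbitrary distribution}
By \eqref{conv}, the $j$-th term of \eqref{single_sum} differs from its
stationary value by at most $\beta^{n_0+j-1}\norm{d}{2}\norm{g\,w_{n+1-j}}{2}$.
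Summing the geometric series, we get
\begin{equation}\label{nonstat}
\abs{e_\nu(S_{n,n_0},f)^2-e_\pi(S_n,f)^2}
\leq\frac{\norm{d}{2}\,\beta^{n_0}}{n^2(1-\beta)}\,
\sup_{m\geq1}\norm{g\,w_m}{2}.
\end{equation}

\subsection{Main Theorem}
The limit formula and (i)--(iii) below make up Rudolf's theorem. The estimate
\eqref{sharp} is the sharper form which the proof produces.

\begin{theorem}\label{main_thm}
Let $P$ be ergodic and reversible with respect to $\pi$, let $\nu$ be any
initial distribution, and let $f\in\R^D$ and $n_0\geq0$. Then
\[
\lim_{n\to\infty}n\cdot e_\nu(S_{n,n_0},f)^2
=\lim_{n\to\infty}n\cdot e_\pi(S_n,f)^2
=\sum_{k=1}^{\abs{D}-1}a_k^2\,\frac{1+\beta_k}{1-\beta_k}.
\]
Put $c_2=2\sqrt{\norm{1/\pi}{\infty}}$, $c_4=20$ and $c_\infty=4$. For all
$n\geq1$ and $p\in\set{2,4,\infty}$,
\begin{equation}\label{sharp}
\abs{e_\nu(S_{n,n_0},f)^2-e_\pi(S_n,f)^2}
\leq\frac{c_p\norm{\frac\nu\pi-1}{2}\beta^{n_0}}{n^2(1-\beta)(1-\beta_1)}
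\norm{f}{p}^2.
\end{equation}
Moreover, $e_\nu(S_{n,n_0},f)^2$ is bounded by each of the following.
\begin{enumerate}[(i)]
\item
$\displaystyle
\frac{2}{n(1-\beta_1)}\norm{f}{2}^2
+\frac{2\sqrt{\norm{\frac1\pi}{\infty}}\sqrt{\norm{\frac\nu\pi-1}{\infty}}\,
\beta^{n_0}}{n^2(1-\beta)^2}\norm{f}{2}^2$,
\medskip
\item
$\displaystyle
\frac{2}{n(1-\beta_1)}\norm{f}{4}^2
+\frac{16\sqrt2\sqrt{\norm{\frac\nu\pi-1}{\infty}}\,\beta^{n_0}}
{n^2(1-\beta)(1-\sqrt\beta)}\norm{f}{4}^2$,
\medskip
\item
$\displaystyle
\frac{2}{n(1-\beta_1)}\norm{f}{\infty}^2
+\frac{4\sqrt{\norm{\frac\nu\pi-1}{\infty}}\,\beta^{n_0}}
{n^2(1-\beta)^2}\norm{f}{\infty}^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $p=4$ use $\norm{g\,w_m}{2}\leq\norm{g}{4}\norm{w_m}{4}$ and
$\norm{g}{4}\leq2\norm{f}{4}$. For $p=2$ and $p=\infty$ use
$\norm{g\,w_m}{2}\leq\norm{g}{\infty}\norm{w_m}{2}$ and, respectively,
\[
\norm{g}{\infty}\leq\sqrt{\norm{1/\pi}{\infty}}\,\norm{f}{2}
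\qquad\text{or}\qquad
\norm{g}{\infty}\leq2\norm{f}{\infty}.
\]
The former holds because $g(x)^2\pi(x)\leq\norm{g}{2}^2\leq\norm{f}{2}^2$. In
each case Lemma~\ref{w_lem} gives
$\norm{g\,w_m}{2}\leq c_p\norm{f}{p}^2/(1-\beta_1)$, so \eqref{nonstat} implies
\eqref{sharp}.

By \eqref{stat} and Lemma~\ref{w_lem}, $n\cdot e_\pi(S_n,f)^2$ is the Ces\`aro
mean of a sequence tending to $\sigma^2$. By \eqref{sharp}, it differs from
$n\cdot e_\nu(S_{n,n_0},f)^2$ by $O(1/n)$. This proves the limit formula.

Finally, (i)--(iii) follow from \eqref{stat}, \eqref{sharp} and \eqref{chi},
since $1-\beta_1\geq1-\beta\geq1-\sqrt\beta$ and $20\leq16\sqrt2$.
\end{proof}

\begin{remark}
We let $\nu$ be the law of $X_1$, as in the definition in \cite{rudolf10}. The
computations there correspond to taking $\nu$ as the law of an additional state
$X_0$. That convention is covered as well: it amounts to replacing $n_0$ by
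$n_0+1$, which can only decrease the bounds.
\end{remark}

The comparison with the stationary chain, its control by the $\chi^2$-contrast
$\norm{d}{2}^2$, and the use of H\"older's inequality on the products all come
from \cite{rudolf10}. Bounds with $\norm{d}{2}$ in place of
$\sqrt{\norm{d}{\infty}}$, and lower bounds for the error, appear in
\cite{rudolf12}. Our change is to estimate $w_m$ as a whole, through
\eqref{poisson}, rather than its summands $P^ig$. One $\ell_2$-bound then
serves for the leading term and for the remainders in (i) and (iii). This
removes the closed formula for the stationary error, the monotonicity lemma and
the double series. For (ii) we need no decay of $P^i$ on $\ell_4$, only that
$P$ is a contraction there, so interpolation is unnecessary. The same change
improves one factor in each denominator to $1-\beta_1$. This matters when $P$
has an eigenvalue close to $-1$.

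Poisson's equation is a classical tool for ergodic averages, see
\cite[Chapter~17]{meyn}. Closest to our use of it is Hofstadler
\cite[Lemma~3.1]{hofstadler}, who multiplies the stationary double sum by
$(I-P)^2$ and does not assume reversibility. Other initial distributions are
handled there by a change of measure, which puts the factor
$\norm{\nu/\pi}{\infty}$ into the leading term. For stationary variance bounds
such as \eqref{stat}, see also \cite[Theorem~3.5]{paulin}. Bounds with the
exact leading term are proved by regeneration in \cite{lmn}, with constants
that depend on a minorization condition rather than on the spectrum.

\section{Burn-in}\label{burn_sec}

Rudolf's rule \cite[Section~4]{rudolf10} is to discard states until
$\beta^{n_0}$ cancels the constant caused by the initial distribution. Combined
with \eqref{sharp}, it takes the same form for all three norms.

\begin{corollary}
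Let $\beta>0$, $\nu\neq\pi$ and $p\in\set{2,4,\infty}$. Choose
\[
n_0=\max\set{\left\lceil\frac{\log C}{\log(\beta^{-1})}\right\rceil,0},
\qquad\text{where}\quad C=\frac{c_p}{2}\norm{\frac\nu\pi-1}{2}.
\]
Then, for all $n\geq1$,
\[
\sup_{\norm{f}{p}\leq1}e_\nu(S_{n,n_0},f)^2
\leq\frac{2}{n(1-\beta_1)}\left(1+\frac{1}{n(1-\beta)}\right).
\]
\end{corollary}

\begin{proof}
Insert $C\beta^{n_0}\leq1$ into \eqref{sharp} and use \eqref{stat}.
\end{proof}

\end{document}
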